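# Long-Run Optimal Power Balancing with Distributed Storage of Any Capacity under Ergodic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator can balance a power grid by coordinating many distributed storage (DS) units. The Lyapunov algorithm of Sun, Dong, and Liang does so without knowing the input statistics, with a guaranteed optimality gap that is inversely proportional to the smallest battery capacity. We remove this gap. For convex, nondecreasing, Lipschitz costs and positive degradation budgets, we give a real-time distributed algorithm whose long-run cost equals that of the best centralized causal policy. This holds for all capacities, whenever the imbalance and price form a stationary ergodic process or a finite irreducible Markov chain. The algorithm uses no statistics and meets all constraints on every sample path. In each slot, a unit sends one number and does constant amortized work. Its memory at time $t$ is $O(t^{1/4})$. For i.i.d. and finite Markov inputs, the expected gap after $T$ slots is $O(\log\log T/\log T)$. For Markov inputs, slow convergence is unavoidable under the randomized exponential time hypothesis: no polynomial-time controller guarantees a gap that decays faster than every power of $1/\log T$ with a prefactor polynomial in the instance size.

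## I. INTRODUCTION

Supply and demand in a power grid differ from moment to moment by an amount that is hard to predict. A fleet of batteries can absorb surpluses and cover deficits, and so reduce the use of expensive external sources. Scheduling such a fleet is difficult. Each battery has a finite capacity and a budget for wear, the batteries share one imbalance signal, and the law of that signal is rarely known.

Sun, Dong, and Liang [1] formulated this task as a long-run stochastic optimization problem for an aggregator and $N$ DS units. They gave a distributed algorithm that needs no statistics. Their main result, [1, Theorem 2], states that for i.i.d. inputs its long-run cost $f^*$ satisfies
$$f^*\le f^{\rm opt}+B/V,\qquad 0<V\le V_{\max}.$$
Here $f^{\rm opt}$ is the optimal cost, $B$ is a sum of one positive term per unit, and $V_{\max}$ grows linearly with the smallest capacity. They also state an $O(1/V)$ bound for finite irreducible aperiodic Markov inputs. These bounds vanish only when every capacity tends to infinity. They do not apply if some battery is too small to hold one full charging step plus one full discharging step.

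In this paper, we show that a real-time distributed algorithm without statistics can achieve
$$f^*=f^{\rm opt}$$
at every capacity. For convex, nondecreasing, Lipschitz costs and positive degradation budgets, we prove the following.

1. The equality holds for every stationary ergodic input and every finite irreducible Markov input (Theorem 1). The degradation budgets hold over every initial time interval on every sample path.
2. For i.i.d. and finite Markov inputs, the expected gap after $T$ slots is $O(\log\log T/\log T)$ (Theorem 2). For i.i.d. inputs, the bound is uniform over distributions. With bounded unit parameters, prices, and marginal costs, and imbalances of size $O(N)$, the i.i.d. bound per unit does not depend on $N$.
3. For Markov inputs, under the randomized exponential time hypothesis, no polynomial-time controller has a rate faster than every power of $1/\log T$ with a prefactor polynomial in the instance size (Theorem 3).

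The analysis in [1] replaces the capacity constraints by time averages. We instead describe a policy by lookup tables indexed by the recent inputs. Every unit sees the same inputs, so each can keep its own table, and the joint energy state of the fleet never appears. Exact penalties turn the choice of tables into a convex problem over a box, which the units solve while they operate.

Exact optimality has a price. Memory grows slowly with time, and our convergence bound is too slow to suggest a gain over [1] at practical horizons. The contribution is theoretical, and we report no simulations.

Section II reviews earlier work, and Section III states the problem. Section IV reduces it to a choice of tables, and Section V gives the procedure for one slot. Section VI contains the main algorithm and its guarantees. Section VII gives the limit on convergence speed, and Section VIII concludes.

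**Notation:** We write $[x]_a^b=\min\{\max\{x,a\},b\}$ and $x^+=\max\{x,0\}$. The indicator function is $\mathbf 1(\cdot)$. Bold letters are vectors indexed by the units. Unless a base is shown, logarithms are natural.

## II. RELATED WORKS

### A. Storage Control by Lyapunov Optimization

Lyapunov optimization [2] was applied to a finite battery in [3], to an aggregator-DS system in [1], and to storage networks in [4], where the constant in the gap is optimized by semidefinite programming. In related queueing and energy harvesting models, faster decay in the buffer size is known under regularity assumptions [5]–[7]. All these guarantees leave a positive gap at a fixed capacity.

### B. Methods That Approach the True Optimum

Dynamic programming and general reinforcement learning schemes such as [8] can approach the optimum. Applied to a fleet, they work centrally on state or action spaces of size exponential in $N$. The worst-case bounds for stochastic dual dynamic programming are also exponential in the state dimension [9]. For weakly coupled Markov decision processes, [10] obtains complexity polynomial in $N$ with an $O(1/\sqrt N)$ gap. There the subsystems evolve independently given the actions, whereas our units share their randomness.

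Closest in aim are the on-the-fly gradient methods of Zhang and Jaillet [11] and of Cetin, Chen, and Goldberg [12]. They also avoid the joint state by taking gradient steps on functions of the input history. They require a conditional simulator of the input, and their bounds allow $\exp({\rm poly}(1/\epsilon))$ calls per stage for accuracy $\epsilon$. Our algorithm uses only the observed path and takes one step per slot.

Online control with disturbance-action policies [13], including its recent version for scalar storage [14], likewise uses a parametrization by past inputs to obtain convexity. It achieves regret of order about $\sqrt T$, but against policies that are linear in past inputs. We know of no earlier distributed algorithm without statistics that attains $f^{\rm opt}$ in the model of [1].

### C. Origins of the Techniques

Growing quantized contexts are standard in universal prediction and decision making [15], [16]. Long-run constraints were added to that setting, without a controlled state, in [17]. Our updates are online gradient descent [18] in a primal-dual form as in [19]. Averaging a finite plan over its starting times is the idea of averaging fixed horizon control [20].

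The hardness proof uses the sum-check protocol [21]. Interactive proofs were used for the hardness of stochastic optimization in [22], and integral online stochastic matching is known to be hard to approximate [23]. Our reduction has to work with continuous decisions that are coupled only through their sum.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Aggregator-DS System

We use the model of [1], written with one variable for both directions of flow. In slot $t=0,1,\ldots$, the input
$$A_t=(g_t,p_t)\in[-g_{\max},g_{\max}]\times[-\bar p,\bar p]$$
is observed, where $g_{\max},\bar p>0$. It consists of the energy imbalance and the market price, and it is unaffected by the decisions. Unit $i$ charges by $u_{i,t}$ if $g_t\ge0$ and discharges by $u_{i,t}$ otherwise.

Let $\eta_{i,c}\in(0,1]$ and $\eta_{i,d}\ge1$ be the efficiency coefficients. Let $D_{i,c},D_{i,d}$ be the degradation costs on $[0,r_i]$, where $r_i>0$ is the rate limit. Let $C_s,C_d$ be the external costs on $[0,g_{\max}]$. For $A=(g,p)$, define

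| | $\gamma_i(A)$ | $\pi_i(A)$ | $D_i(A,\cdot)$ | $C(A,\cdot)$ |
|---|---|---|---|---|
| $g\ge0$ | $\eta_{i,c}$ | $-p$ | $D_{i,c}$ | $C_s$ |
| $g<0$ | $-\eta_{i,d}$ | $p\,\eta_{i,d}$ | $D_{i,d}$ | $C_d$ |

We measure the energy state from the bottom of its permitted range, so $s_{i,0}\in[0,S_i]$, where $S_i>0$ is the usable capacity. The constraints in each slot are
$$0\le u_{i,t}\le r_i,\qquad \sum_i u_{i,t}\le|g_t|,\tag{1}$$
$$s_{i,t+1}=s_{i,t}+\gamma_i(A_t)u_{i,t}\in[0,S_i].\tag{2}$$
The system cost is
$$w_t=C\Big(A_t,|g_t|-\sum_i u_{i,t}\Big)+\sum_i\pi_i(A_t)u_{i,t},\tag{3}$$
and the degradation budgets are
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,D_i(A_t,u_{i,t})\le l_i\quad\text{for all }i.\tag{4}$$

We assume the following throughout.

**A1:** The functions $C_s,C_d,D_{i,c},D_{i,d}$ are convex and nondecreasing, and they vanish at zero. The first two are $c_{\max}$-Lipschitz and the last two are $d_i$-Lipschitz. Each $l_i$ is positive.

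The conditions in [1] require in addition strong convexity and two continuous derivatives. Under them, a unit with $l_i=0$ has zero average activity by Jensen's inequality, and it can be left idle at no loss. Thus the assumption $l_i>0$ loses nothing in the setting of [1].

Define the constants
$$\kappa=\max_i\max\Big\{\eta_{i,d},\frac1{\eta_{i,c}},\frac{r_id_i}{l_i}\Big\},\qquad L=c_{\max}+\kappa\bar p,$$
$$M=2\kappa^2L,\qquad \Gamma=M\Big(g_{\max}+\sum_i(\kappa r_i+S_i)\Big).\tag{5}$$
The number $M$ will be a penalty price, and $\Gamma$ is the scale of all our error terms.

### B. Problem Statement

A policy chooses $\mathbf u_t$ as a measurable function of $A_0,\ldots,A_t$ and of private randomness independent of the input. It may be centralized and may depend on the law of the input. The problem is
$$\textbf{P1:}\qquad f^{\rm opt}=\inf_{\text{policies}}\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,w_t\qquad\text{s.t. (1), (2), (4).}$$
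Taking a lower limit here and an upper limit in (4) can only lower the benchmark relative to ordinary limits.

By a *Markov input* we mean an irreducible Markov chain on finitely many pairs $(g,p)$, with any initial law. For a stationary or Markov input, $\bar{\mathbb E}$ denotes expectation under its two-sided stationary version.

## IV. DECOMPOSITION INTO LOCAL TABLES

### A. Contexts and Tables

Let $m$ be a power of two. By repeated halving, cut each of $[-g_{\max},0)$, $[0,g_{\max}]$, and $[-\bar p,\bar p]$ into $m$ equal intervals. This divides the input space into $2m^2$ cells. Let $\hat A_t$ be the cell containing $A_t$. The *context* of depth $H$ is
$$c_t=(\hat A_{t-H+1},\ldots,\hat A_t).$$
For $H=0$ there is a single context. The algorithm pads the input before time zero with $(0,0)$.

An *$(H,m)$-table* $\theta$ assigns to each unit $i$ and context $c$ an *offer* $v_i(c)\in[0,r_i]$ and a *target* $z_i(c)\in[0,S_i]$. The offer is the amount that the unit proposes to serve. The target is its intended energy state at the end of the slot. Their inconsistency is measured by the residual
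$$e_{i,t}(\theta)=z_i(c_{t-1})+\gamma_i(A_t)v_i(c_t)-z_i(c_t).\tag{6}$$

### B. Penalty Design

We price excess offers, residuals, and excess degradation at the same rate $M$. Put
$$\Phi(A,x)=C\big(A,(|g|-x)^+\big)+M(x-|g|)^+,$$
$$F(A,\mathbf v)=\Phi\Big(A,\sum_iv_i\Big)+\sum_i\pi_i(A)v_i,\qquad G_i(A,x)=\frac{r_i}{l_i}D_i(A,x).$$
These functions are convex in their second arguments. The function $\Phi$ is $M$-Lipschitz in $x$, and $G_i$ is $\kappa$-Lipschitz in $x$. Under (1) we have $F(A_t,\mathbf u_t)=w_t$. The budget (4) says that $G_i$ averages at most $r_i$. For a table $\theta$, define
$$X_t(\theta)=F(A_t,\mathbf v(c_t))+M\sum_i|e_{i,t}(\theta)|,\qquad Y_{i,t}(\theta)=G_i(A_t,v_i(c_t))-r_i.\tag{7}$$
Both are convex in $\theta$. By (5),
$$|w_t|\le\Gamma,\qquad |X_t|\le3\Gamma,\qquad |Y_{i,t}|\le\kappa r_i.\tag{8}$$
The penalized problem is
$$\textbf{P2:}\qquad\min_\theta\ U(\theta),\qquad U(\theta)=\bar{\mathbb E}X_0(\theta)+M\sum_i\big(\bar{\mathbb E}Y_{i,0}(\theta)\big)^+.$$
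The next result shows that tables can match every policy for **P1**, including policies with unbounded memory.

*Proposition 1:*

1) If the input is stationary, then for every $\epsilon>0$ there are $H,m$ and an $(H,m)$-table with $U(\theta)\le f^{\rm opt}+\epsilon$.

2) Suppose that the input is i.i.d., or that it is Markov and the cells of resolution $m$ separate its states. Then for every $H\ge1$ there is an $(H,m)$-table with
$$U(\theta)\le f^{\rm opt}+\Gamma\Big(\frac1H+\frac2m\Big).$$

*Proof:* See Appendix A. ■

## V. DISTRIBUTED ALGORITHM FOR ONE TIME SLOT

Unit $i$ stores its own part of the table, a multiplier $\mu_{i,t}\in[0,1]$, and a degradation credit $Q_{i,t}\ge0$. Let $\theta_t$ be the table at the start of slot $t$, and let $\delta>0$ be a step size. In Algorithm 1, Steps 1–3 cut the offers down to feasible actions. Step 4 takes one projected subgradient step on
$$\ell_t(\theta)=X_t(\theta)+M\sum_i\mu_{i,t}Y_{i,t}(\theta)\tag{9}$$
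and one ascent step on the multipliers. A ratio with zero denominator is read as $+\infty$.

---

**Algorithm 1:** Operation in slot $t$.

1) The aggregator broadcasts $A_t$. Each unit forms $c_t$ and sends its offer $v_{i,t}=v_i(c_t)$.

2) The aggregator computes $x_t=\sum_iv_{i,t}$. It broadcasts $\alpha_t=\min\{1,|g_t|/x_t\}$ and a subgradient $\lambda_t\in[-M,M]$ of $\Phi(A_t,\cdot)$ at $x_t$.

3) Each unit computes $G_{i,t}=G_i(A_t,v_{i,t})$ and
$$\beta_{i,t}=\min\Big\{1,\frac{Q_{i,t}+r_i}{G_{i,t}}\Big\},\qquad \hat v_{i,t}=\min\{\alpha_t,\beta_{i,t}\}\,v_{i,t},$$
$$s_{i,t+1}=\big[s_{i,t}+\gamma_i(A_t)\hat v_{i,t}\big]_0^{S_i},\qquad Q_{i,t+1}=Q_{i,t}+r_i-\beta_{i,t}G_{i,t}.\tag{10}$$
It serves the amount $u_{i,t}=(s_{i,t+1}-s_{i,t})/\gamma_i(A_t)$.

4) Each unit computes $\sigma={\rm sign}\,e_{i,t}(\theta_t)$ and a subgradient $G'\in[0,\kappa]$ of $G_i(A_t,\cdot)$ at $v_{i,t}$. It then updates
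$$v_i(c_t)\leftarrow\Big[v_{i,t}-\frac{\delta r_i}{4\kappa M}\big(\lambda_t+\pi_i(A_t)+M\gamma_i(A_t)\sigma+M\mu_{i,t}G'\big)\Big]_0^{r_i},$$
$$z_i(c)\leftarrow\big[z_i(c)-\delta S_i\sigma\big(\mathbf 1(c=c_{t-1})-\mathbf 1(c=c_t)\big)\big]_0^{S_i},\quad c\in\{c_{t-1},c_t\},$$
$$\mu_{i,t+1}=\Big[\mu_{i,t}+\frac{\delta(G_{i,t}-r_i)}{\kappa r_i}\Big]_0^1.$$

---

There is no inner iteration. The aggregator needs only the sum of the offers, and each unit changes at most three table entries. The constants $\kappa$ and $M$ and the input ranges are announced once at the start.

## VI. MAIN ALGORITHM AND PERFORMANCE OPTIMALITY

### A. Main Algorithm

The main algorithm lets the contexts become deeper and finer over time.

---

**Algorithm 2:** Main algorithm.

Set $Q_{i,0}=0$ for all $i$. For epochs $k=1,2,\ldots$:

1) Set $m_k=2^{\lfloor\log_2k\rfloor}$, $H_k=\lfloor k/\log_2(2k^2)\rfloor$, and $\delta=4^{-k}$.

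2) Start from the zero $(H_k,m_k)$-table and zero multipliers. Keep the energy states and credits.

3) Run Algorithm 1 for $16^k$ slots.

---

Epoch $k$ has at most $(2k^2)^{H_k}\le2^k$ contexts, so a unit stores $O(t^{1/4})$ numbers at time $t$. The context can be kept as a rolling integer index, rebuilt from the last $k$ inputs when epoch $k$ begins. A unit therefore performs an amortized constant number of arithmetic operations per slot, together with one evaluation of its degradation cost and of a subgradient.

### B. Feasibility

*Lemma 1:* For every input sequence, Algorithm 2 satisfies (1) and (2), and
$$\sum_{t<T}D_i(A_t,u_{i,t})\le l_iT\qquad\text{for all }i\text{ and }T.$$

*Proof:* The clipping in (10) gives (2) and $0\le u_{i,t}\le\hat v_{i,t}$. Hence $u_{i,t}\le r_i$ and $\sum_iu_{i,t}\le\alpha_tx_t\le|g_t|$. By **A1**,
$$G_i(A_t,u_{i,t})\le\beta_{i,t}G_{i,t}=r_i+Q_{i,t}-Q_{i,t+1}.$$
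The definition of $\beta_{i,t}$ keeps the credit nonnegative. Summing over $t$ proves the last claim. ■

### C. Optimality Analysis

We first show that the penalties pay for all the cuts made in Step 3.

*Lemma 2:* For every input sequence and every initial segment $I$ of epoch $k$,
$$\sum_{t\in I}w_t\le\sum_{t\in I}\ell_t(\theta_t)+\Gamma8^k.$$

*Proof:* See Appendix B. ■

This leads to a comparison with any fixed table, still with no assumption on the input.

*Proposition 2:* For every input sequence, every initial segment $I$ of epoch $k$, every $(H_k,m_k)$-table $\theta$, and every integer $1\le\tau\le2^k$,
$$\sum_{t\in I}w_t\le\sum_{t\in I}\Big[X_t(\theta)+M\sum_i\Big(\frac1\tau\sum_{j=0}^{\tau-1}Y_{i,t+j}(\theta)\Big)^+\Big]+6\Gamma8^k.\tag{11}$$

*Proof:* See Appendix C. ■

Propositions 1 and 2 together give the main result.

*Theorem 1:* Assume **A1**, and let the input be stationary ergodic or Markov. For every $N$ and all capacities $S_i>0$, Algorithm 2 is feasible for **P1** and satisfies
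$$\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,w_t=f^{\rm opt}.$$
Moreover, $\limsup_{T\to\infty}\frac1T\sum_{t<T}w_t\le f^{\rm opt}$ almost surely.

*Proof:* See Appendix D. ■

For the two input classes treated in [1], we also obtain a rate. For an i.i.d. input, put $\chi=1$ and $k_0=0$. For a Markov input, fix a state and let $\chi\ge1$ bound the expected time to reach it from any state. Let $k_0$ be the least positive integer $k\ge4\log_2\chi$ for which the cells of resolution $m_k$ separate the states.

*Theorem 2:* Assume **A1**, and let the input be i.i.d. or Markov. For all $T\ge16$, Algorithm 2 satisfies
$$\frac1T\sum_{t<T}\mathbb E\,w_t\le f^{\rm opt}+O\Big(\Gamma\,\frac{k_0+\log\log T}{\log T}\Big),$$
where the hidden constant is absolute.

*Proof:* See Appendix E. ■

If $\kappa$, $c_{\max}$, $\bar p$, $r_i$, and $S_i$ are bounded and $g_{\max}=O(N)$, then $\Gamma=O(N)$. For i.i.d. inputs, a gap of $\epsilon$ per unit is then reached after $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ slots, regardless of the number of units.

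*Remark on bounded memory:* Suppose that $H_k$ and $m_k$ are eventually held at fixed values $H$ and $m$. Under the hypotheses of Proposition 1, part 2, Appendix D bounds the long-run gap by $\Gamma(1/H+2/m)$. Thus tables of fixed size achieve any prescribed positive gap at any capacity.

*Remark on large batteries:* The bound of Theorem 2 grows with the capacities, whereas $B/V$ shrinks. For i.i.d. inputs under the assumptions of [1], the two can be combined, because the per-epoch estimate (19) holds from any energy state. Run the algorithm of [1] until the first epoch $k\ge7$ in which the first term of (19) is at most $B/V$ per slot, and then switch. This preserves the finite-horizon cost bound [1, (42)] up to $O(\Gamma T^{-1/4})$, satisfies (4), and has long-run cost $f^{\rm opt}$.

## VII. LIMIT ON THE SPEED OF CONVERGENCE

We now show that, for Markov inputs, slow convergence is a feature of the problem. The obstacle is computational, so it remains when the controller is centralized and knows the chain.

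Consider instances with rational data and piecewise polynomial costs, and let $n$ be the description length. A controller is *efficient* if it obeys (1) and (2) and, given the description, computes its first $T$ decisions in randomized time polynomial in $n$ and $T$. It has *rate* $\varphi$ on a family of instances if there is a polynomial $P$ such that, for all instances in the family, all $T\ge16$, and all $i$,
$$\frac1T\sum_{t<T}\mathbb E\,w_t\le f^{\rm opt}+\frac{P(n)}{\varphi(T)},\qquad\frac1T\sum_{t<T}\mathbb E\,D_i(A_t,u_{i,t})\le l_i+\frac{P(n)}{\varphi(T)}.$$
The randomized form of the exponential time hypothesis [24] asserts that, for some $a>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{a\nu})$.

*Theorem 3:* There is a family of instances with lossless units, aperiodic Markov inputs, and increasing, strongly convex, twice continuously differentiable costs, on which $\Gamma$ and $k_0$ are polynomial in $n$ and the following hold.

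1) Approximating $f^{\rm opt}$ within a suitable inverse polynomial additive error is #P-hard under Turing reductions.

2) Under the randomized exponential time hypothesis, no efficient controller has a rate $\varphi$ with $\log\varphi(T)/\log\log T\to\infty$.

*Proof:* See Appendix F. ■

On this family, Algorithm 2 has rate $\log T/\log\log T$. Theorem 3 leaves room for a higher fixed power of $\log T$, but not for a power of $T$.

## VIII. CONCLUSION AND FUTURE WORK

For convex Lipschitz costs and ergodic inputs, finite capacity, unknown statistics, and distributed operation together cause no long-run loss relative to the best causal policy in the aggregator-DS model. One message per unit and slot suffices. For finite Markov inputs the gap decays at a logarithmic rate, and under a standard complexity hypothesis the worst-case rate of an efficient controller is at best polylogarithmic.

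Two questions remain open. Our lower bound uses a Markov input, so an efficient controller with a polynomial rate may exist for i.i.d. inputs. For Markov inputs, we have not determined the best power of $\log T$.

## APPENDIX A: PROOF OF PROPOSITION 1

An *$H$-slot plan* consists of measurable functions
$$\mathbf u^h(a_1,\ldots,a_h)\in\prod_i[0,r_i],\qquad\mathbf s^h(a_1,\ldots,a_h)\in\prod_i[0,S_i],\qquad1\le h\le H,$$
and a function $\mathbf s^0(a_1)\in\prod_i[0,S_i]$. They must satisfy $s_i^h=s_i^{h-1}+\gamma_i(a_h)u_i^h$ almost surely under the stationary law.

Start a copy of the plan in every slot, and average the $H$ running copies:
$$\mathbf v_t=\frac1H\sum_{h=1}^H\mathbf u^h(A_{t-h+1},\ldots,A_t),\qquad\mathbf z_t=\frac1H\sum_{h=1}^H\mathbf s^h(A_{t-h+1},\ldots,A_t).$$
These are fixed functions of the last $H$ inputs, and we extend (6), (7), and $U$ to such pairs. The plan dynamics telescope to
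$$z_{i,t-1}+\gamma_i(A_t)v_{i,t}-z_{i,t}=\frac{s_i^H(A_{t-H},\ldots,A_{t-1})-s_i^0(A_t)}H.$$
The residual is therefore at most $S_i/H$ in absolute value. Convexity and stationarity give
$$U(\mathbf v,\mathbf z)\le\frac1H\sum_h\bar{\mathbb E}F(A_h,\mathbf u^h)+M\sum_i\Big(\frac1H\sum_h\bar{\mathbb E}G_i(A_h,u_i^h)-r_i\Big)^++\frac\Gamma H,\tag{12}$$
where $\mathbf u^h$ is evaluated at $(A_1,\ldots,A_h)$.

Fix $\epsilon>0$ and a feasible policy for **P1** whose objective is less than $f^{\rm opt}+\epsilon$.

1\) Choose $H\ge1/\epsilon$ so that, over the first $H$ slots, the policy has average expected cost at most $f^{\rm opt}+\epsilon$ and average expected $G_i$ at most $(1+\epsilon)r_i$ for every $i$. Average its actions and states over its private randomness. Since (2) is linear, the result is a plan. By Jensen's inequality and (12),
$$U(\mathbf v,\mathbf z)\le f^{\rm opt}+\epsilon+2\Gamma\epsilon.$$
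Now replace $(\mathbf v_0,\mathbf z_0)$ by its conditional expectation given the context $c_0$ at resolution $m$. This defines an $(H,m)$-table. The partitions are nested and generate the Borel sets, so these conditional expectations converge to $(\mathbf v_0,\mathbf z_0)$ in $L^1$ as $m\to\infty$. The functions in (7) are Lipschitz in the offers and targets, so the values of $U$ converge too. Since $\epsilon$ is arbitrary, part 1 follows.

2\) Fix $H$ and $m$. Let $t_0$ be uniform on $\{0,\ldots,T-1\}$ and independent of everything else. Put $B_h=\hat A_{t_0+h}$, and define
$$\mathbf u^h=\mathbb E[\mathbf u_{t_0+h}\mid B_1,\ldots,B_h],\quad\mathbf s^h=\mathbb E[\mathbf s_{t_0+h+1}\mid B_1,\ldots,B_h],\quad\mathbf s^0=\mathbb E[\mathbf s_{t_0+1}\mid B_1],$$
with value zero on strings of probability zero. A cell determines $\gamma_i$, so
$$s_i^h-\gamma_i(B_h)u_i^h=\mathbb E[s_{i,t_0+h}\mid B_1,\ldots,B_h].$$
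For $h=1$ the right side is $s_i^0$. For $h\ge2$, condition on $t_0$, the private randomness, and all inputs before slot $t_0+h$. These determine $s_{i,t_0+h}$, and by hypothesis the conditional law of $B_h$ depends only on $B_{h-1}$. Hence $B_h$ can be dropped from the conditioning, and the right side is $s_i^{h-1}$.

As $T\to\infty$, the law of $(B_1,\ldots,B_H)$ converges to the stationary law on this finite set of strings. For large $T$, the functions above thus form a plan, and its average is an $(H,m)$-table.

Choose a representative input in each cell, and let $\hat F$ be $F$ evaluated at the representative. Within a cell,
$$|F-\hat F|\le\frac{Mg_{\max}+2\kappa\bar p\sum_ir_i}m\le\frac\Gamma m.$$
The function $G_i$ depends on the input only through its cell. Jensen's inequality gives
$$\mathbb E\hat F(B_h,\mathbf u^h)\le\mathbb E\,w_{t_0+h}+\frac\Gamma m,\qquad\mathbb E\,G_i(B_h,u_i^h)\le\mathbb E\,G_i(A_{t_0+h},u_{i,t_0+h}).$$
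Passing to the stationary law changes the left sides by $o(1)$, uniformly over plans. Returning from $\hat F$ to $F$ costs another $\Gamma/m$. The expectations on the right differ by $o(1)$ from the policy's averages over its first $T$ slots.

Let $T\to\infty$ along a subsequence attaining the lower limit in **P1**. By (4) and (12),
$$\inf_\theta U(\theta)\le f^{\rm opt}+\epsilon+\Gamma(1/H+2/m).$$
Finally let $\epsilon\to0$. The infimum is attained because $U$ is continuous on a compact box. ■

## APPENDIX B: PROOF OF LEMMA 2

We use the standard inequality for projected gradient steps [18]. Let $y_t$ lie in a closed convex set of diameter at most $R$, and let $y_{t+1}$ be the projection of $y_t-a\xi_t$ onto that set, where $\|\xi_t\|\le b$. Over any $n$ consecutive steps and for every $y$ in the set,
$$\sum_t\langle\xi_t,y_t-y\rangle\le\frac{R^2}{2a}+\frac{anb^2}2.\tag{13}$$
This follows by expanding $\|y_t-a\xi_t-y\|^2$ and summing over $t$.

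Let $n=|I|$, so that $\delta n\le4^k$. Fix a unit, drop its index, and write $\gamma_t=\gamma(A_t)$, $e_t=e_t(\theta_t)$, and $Y_t=G_t-r$.

*Cuts due to capacity.* Let $z^t$ be the targets in $\theta_t$, and put $\Delta_t=|s_t-z^t(c_{t-1})|\le S$. The point $s_{t+1}$ is the projection of $s_t+\gamma_t\hat v_t$ onto an interval containing $z^t(c_t)$. Therefore
$$|\gamma_t|(\hat v_t-u_t)+|s_{t+1}-z^t(c_t)|=|s_t+\gamma_t\hat v_t-z^t(c_t)|\le\Delta_t+|e_t|+|\gamma_t|(v_t-\hat v_t).$$
An update moves a target by at most $\delta S$, so $\Delta_{t+1}\le|s_{t+1}-z^t(c_t)|+\delta S$ within the epoch. Summing and using $1/\kappa\le|\gamma_t|\le\kappa$ gives
$$\frac1\kappa\sum_I(\hat v_t-u_t)\le S(1+\delta n)+\sum_I|e_t|+\kappa\sum_I(v_t-\hat v_t).$$
Since $v_t-\hat v_t\le(1-\alpha_t)v_t+(1-\beta_t)v_t$ and $\kappa\ge1$,
$$\sum_I(v_t-u_t)\le2\kappa^2\Big[S(1+\delta n)+\sum_I\big(|e_t|+(1-\alpha_t)v_t+(1-\beta_t)v_t\big)\Big].\tag{14}$$

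*Cuts due to degradation.* If $\beta_t<1$, then $G_t>r\ge v_t$ and $Q_{t+1}=0$. Let $I'$ be the initial part of $I$ that ends at the last such slot, or the empty set if there is none. By (10), $(1-\beta_t)G_t=Y_t+Q_{t+1}-Q_t$. Hence
$$\sum_I(1-\beta_t)v_t\le\sum_{I'}(1-\beta_t)G_t\le\sum_{I'}Y_t.$$
Apply (13) to the multiplier, with $\xi_t=-Y_t$, $a=\delta/(\kappa r)$, $b=\kappa r$, and $R=1$. Take $y=1$ on $I'$ and $y=0$ on $I\setminus I'$. Adding the two inequalities gives
$$\sum_I(1-\beta_t)v_t\le\sum_I\mu_tY_t+\kappa r\Big(\frac1\delta+\frac{\delta n}2\Big).\tag{15}$$

*Total cost.* Restore the unit index. The function $F(A,\mathbf v)-M(\sum_iv_i-|g|)^+$ is $L$-Lipschitz in $\mathbf v$ for the $\ell_1$ norm, and it equals $w_t$ at $(A_t,\mathbf u_t)$. Thus
$$w_t\le F(A_t,\mathbf v_t)-M(x_t-|g_t|)^++L\sum_i(v_{i,t}-u_{i,t}).$$
Sum over $I$ and insert (14) and (15). Since $2\kappa^2L=M$ and $(1-\alpha_t)x_t=(x_t-|g_t|)^+$, we obtain
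$$\sum_Iw_t\le\sum_I\ell_t(\theta_t)+M\sum_i\Big[S_i(1+\delta n)+\kappa r_i\Big(\frac1\delta+\frac{\delta n}2\Big)\Big].$$
The last term is at most $2\Gamma4^k\le\Gamma8^k$. ■

## APPENDIX C: PROOF OF PROPOSITION 2

Let $n=|I|$. Step 4 of Algorithm 1 uses a subgradient of the convex function $\ell_t$ at $\theta_t$. We apply (13) separately to the offers and the targets of each unit.

- For the offers, $R^2=2^kr_i^2$, $a=\delta r_i/(4\kappa M)$, and $b=4\kappa M$. The bound is at most $2\kappa Mr_i(8^k+4^k)$.
- For the targets, $R^2=2^kS_i^2$, $a=\delta S_i/M$, and $b=\sqrt2M$. The bound is at most $MS_i(8^k/2+4^k)$.

Adding these bounds gives
$$\sum_I\ell_t(\theta_t)\le\sum_I\ell_t(\theta)+3\Gamma8^k.\tag{16}$$

It remains to remove the multipliers from $\ell_t(\theta)$. Redefine $\mu_{i,t}$ to be zero outside $I$. This sequence has total variation at most $2+\delta n$. For $0\le j<\tau$, (8) gives
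$$\sum_{t\in I}\mu_{i,t}\big(Y_{i,t}(\theta)-Y_{i,t+j}(\theta)\big)=\sum_t(\mu_{i,t}-\mu_{i,t-j})Y_{i,t}(\theta)\le\kappa r_i\tau(2+\delta n)\le2\kappa r_i8^k.$$
Average over $j$ and use $0\le\mu_{i,t}\le1$ to get
$$\sum_I\mu_{i,t}Y_{i,t}(\theta)\le\sum_I\Big(\frac1\tau\sum_{j=0}^{\tau-1}Y_{i,t+j}(\theta)\Big)^++2\kappa r_i8^k.$$
Multiply by $M$, sum over $i$, and combine with (16) and Lemma 2. ■

## APPENDIX D: PROOF OF THEOREM 1

Feasibility follows from Lemma 1. Fix $\epsilon>0$ and a positive integer $\tau$. By Proposition 1, there is a table $\theta$ with $U(\theta)\le f^{\rm opt}+\epsilon$.

Since $H_k,m_k\to\infty$ and the partitions are nested, $\theta$ can be viewed as an $(H_k,m_k)$-table for all large $k$, with the same values $X_t(\theta)$ and $Y_{i,t}(\theta)$. Thus (11) applies in all but finitely many epochs. If slot $T-1$ lies in epoch $\bar k$, then
$$16^{\bar k-1}\le T\le16^{\bar k+1},\qquad\sum_{k\le\bar k}8^k=O(T^{3/4}).\tag{17}$$

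Sum (11) over the epochs, divide by $T$, and apply Birkhoff's ergodic theorem. That theorem also covers a Markov input, whose law is absolutely continuous with respect to its stationary ergodic version. Almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}w_t\le\bar{\mathbb E}X_0(\theta)+M\sum_i\bar{\mathbb E}\Big(\frac1\tau\sum_{j=0}^{\tau-1}Y_{i,j}(\theta)\Big)^+.$$
As $\tau\to\infty$, the right side tends to $U(\theta)$ by the $L^1$ ergodic theorem. Letting $\epsilon\to0$ along a sequence proves the almost sure claim.

The costs are bounded, so Fatou's lemma gives $\limsup_T\frac1T\sum_{t<T}\mathbb E\,w_t\le f^{\rm opt}$. The lower limit is at least $f^{\rm opt}$ because the algorithm is feasible for **P1**. ■

## APPENDIX E: PROOF OF THEOREM 2

We first bound the fluctuations of a function of a sliding window.

*Lemma 3:* Let the input be i.i.d. or Markov, and let $Z_t=Z(A_{t-H},\ldots,A_t)$ with $|Z|\le R$. For any $n$ consecutive times greater than $H$,
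$$\mathbb E\Big|\sum_t(Z_t-\bar{\mathbb E}Z_0)\Big|\le R\big(\sqrt{2H+1}+6\chi\big)\sqrt n.\tag{18}$$

*Proof:* Write $\mathbb E[Z_t\mid A_0,\ldots,A_{t-H-1}]=\psi(A_{t-H-1})$. The differences $Z_t-\psi(A_{t-H-1})$ have second moment at most $R^2$ and are orthogonal at lags greater than $H$. Their sum has $L^2$ norm at most $R\sqrt{(2H+1)n}$. For an i.i.d. input, $\psi$ equals $\bar{\mathbb E}Z_0$, and we are done.

For a Markov input with transition matrix $\mathsf P$, let $\phi(a)$ be the expected sum of $\psi-\bar{\mathbb E}Z_0$ along the chain started at $a$, before it reaches the state in the definition of $\chi$. Then $|\phi|\le2R\chi$ and
$$\phi-\mathsf P\phi=\psi-\bar{\mathbb E}Z_0.$$
At the distinguished state, this identity holds because the expected sum over a return cycle is zero. The sum of $\psi-\bar{\mathbb E}Z_0$ over $n$ steps therefore consists of two values of $\phi$ and $n$ martingale differences, each of second moment at most $(2R\chi)^2$. Its $L^2$ norm is at most $6R\chi\sqrt n$. ■

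All hidden constants below are absolute. Put $k_1=\max\{7,k_0\}$, and consider an epoch $k\ge k_1$. Then $H_k\ge1$ and $\sqrt{2H_k+1}+6\chi=O(2^{k/4})$.

Use (11) with $\tau=2^k$ and the table from Proposition 1, part 2. Apply (18) to the sum of $X_t(\theta)$ over $I$ and to each window of $Y_{i,t}(\theta)$. By (8),
$$\sum_I\mathbb E\,w_t\le|I|\,U(\theta)+O(\Gamma)\big(2^{k/4}\sqrt{|I|}+2^{-k/4}|I|+8^k\big).$$
Since $1/H_k+2/m_k+2^{-k/4}=O(\log k/k)$ and $|I|\le16^k$,
$$\sum_I(\mathbb E\,w_t-f^{\rm opt})\le O(\Gamma)\,|I|\frac{\log k}k+O(\Gamma8^k).\tag{19}$$

Now sum over the first $T$ slots, using (17). The second terms of (19) total $O(\Gamma T^{3/4})$. The epochs with $k\le\bar k/2$ contain $O(\sqrt T)$ slots, and in the later ones $\log k/k=O(\log\log T/\log T)$.

The epochs before $k_1$ contain at most $\min\{T,16^{k_1}\}$ slots, each with excess cost at most $2\Gamma$. Finally, $\min\{1,16^{k_1}/T\}=O(k_1/\log T)$, as one sees by treating $T\le256^{k_1}$ and $T>256^{k_1}$ separately. Dividing by $T$ proves the theorem. ■

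## APPENDIX F: PROOF OF THEOREM 3

We encode the sum-check protocol [21] as an online assignment game, and then embed the game in the aggregator-DS model. Symbols introduced here are local to this appendix.

### A. An Assignment Game

Take a CNF formula in $\nu$ variables, each occurring at most three times. Any 3-CNF formula can be brought to this form without changing its number of satisfying assignments: give each occurrence its own variable, and link the copies by a cycle of implications.

Let $q\ge6\nu$ be a prime bounded by a polynomial in $\nu$, and let $y_0\in\mathbb F_q$. We are in a *yes-case* if the number of satisfying assignments is $y_0$ modulo $q$, and in a *no-case* otherwise. By the Chinese remainder theorem, deciding this for all $y_0$ and for $\nu+1$ such primes determines the count.

Represent each literal by $x_j$ or $1-x_j$, and define over $\mathbb F_q$
$$\Pi(x)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\xi\text{ of the clause}}(1-\xi(x))\Big).$$
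This polynomial has degree at most three in each variable. Let the *coins* $\rho_1,\ldots,\rho_\nu$ be independent and uniform on $\mathbb F_q$, and put
$$h_j^*(x)=\sum_{x_{j+1},\ldots,x_\nu\in\{0,1\}}\Pi(\rho_1,\ldots,\rho_{j-1},x,x_{j+1},\ldots,x_\nu).$$
Let $y_0^*$ be the true count modulo $q$, and let $y_j^*=h_j^*(\rho_j)$ for $j\ge1$. Then $h_j^*(0)+h_j^*(1)=y_{j-1}^*$ and $y_\nu^*=\Pi(\rho)$.

A layered branching program with $O(\nu q^3)$ nodes tests whether $y=\Pi(\rho)$. It has one start node for each $y$ and processes the literals in order, storing $y$ and the two partial products. Each nonfinal node $b$ reads one coin and moves to ${\rm next}(b,a)$ if that coin equals $a$. Each final node accepts or rejects.

The game has the following *bins*:

- a claim $(j,y)$ for each $0\le j\le\nu$ and $y\in\mathbb F_q$;
- a message $[j,h]$ for each $1\le j\le\nu$ and each polynomial $h$ of degree at most three;
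- the program nodes, with the start node for $y$ identified with the claim $(\nu,y)$;
- ${\rm gate}(b,a)$ and ${\rm drain}(b,a)$ for each nonfinal node $b$ and each $a\in\mathbb F_q$.

A *job* has unit mass and comes with a set of bins, among which it must be split on arrival. The *overflow* of a bin is $(\text{its total load}-1)^+$. The jobs arrive in the following order.

1. One job with the set $\{(0,y_0)\}$.
2. For $j=1,\ldots,\nu$:
   - (a) For each $y$, a job whose set consists of $(j-1,y)$ and all $[j,h]$ with $h(0)+h(1)=y$.
   - (b) The coin $\rho_j$ is revealed. For each $h$, a job with the set $\{[j,h],(j,h(\rho_j))\}$.
   - (c) For each node $b$ that reads coin $j$ and each $a$, a job with a single bin. The bin is ${\rm drain}(b,a)$ if $a=\rho_j$, in which case the gate is called *open*. Otherwise the bin is ${\rm gate}(b,a)$, and the gate is called *closed*.
3. For each nonfinal node $b$, in layer order, a job whose set consists of $b$ and all its gates. It is followed, for each $a$, by a job with the set $\{{\rm gate}(b,a),{\rm drain}(b,a),{\rm next}(b,a)\}$.
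4. For each rejecting final node $b$, a job with the set $\{b\}$.

In Steps 2(a), 2(b), 3, and 4, we call each job the *own job* of the bin listed first.

*Lemma 4:* In a yes-case, some online strategy places every job whole and causes no overflow. In a no-case, every online strategy has expected total overflow at least $1/2$.

*Proof:* In a yes-case, consider the path
$$(0,y_0^*),\ [1,h_1^*],\ (1,y_1^*),\ \ldots,\ (\nu,y_\nu^*),$$
continued through open gates and program nodes to an accepting node. Send the own job of each bin on the path to the next bin on the path. Send the own job of each closed gate to its drain. Send every other own job to its own bin. This strategy is online, and no bin receives two jobs.

In a no-case, let ${\rm in}(b)$ be the mass that bin $b$ receives from jobs other than its own, and let ${\rm ov}(b)$ be its overflow. The own job of $b$ must send at least ${\rm in}(b)-{\rm ov}(b)$ to other bins.

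Call $(j,y)$ false if $y\ne y_j^*$, and call $[j,h]$ false if $h\ne h_j^*$. Let $W_j$ and $W_j'$ be the sums of ${\rm in}(\cdot)$ over the false claims and the false messages of level $j$. Then $W_0=1$. Every message consistent with a false claim is false, so
$$W_j'\ge W_{j-1}-\sum_y{\rm ov}((j-1,y)).$$
The values ${\rm in}([j,h])$ are fixed before $\rho_j$ is revealed, and a false $h$ agrees with $h_j^*$ at no more than three points. Hence
$$\mathbb E\,W_j\ge(1-3/q)\,\mathbb E\,W_j'-\sum_h\mathbb E\,{\rm ov}([j,h]).$$
Thus $\mathbb E\,W_\nu$ plus the expected overflow counted so far is at least $(1-3/q)^\nu\ge1/2$.

Call a program node false if the program rejects when started there. This agrees with the earlier definition for start nodes. Consider a false nonfinal node $b$. Any mass that its own job sends to a closed gate overflows there. So does any mass that the own job of its open gate sends to the drain. Hence the false successor of $b$ receives from that gate at least ${\rm in}(b)$ minus the overflows of $b$, its gates, and its drains.

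At a rejecting final node, ${\rm in}(b)\le{\rm ov}(b)$. Summing over the layers shows that $W_\nu$ is at most the total overflow of the program nodes, gates, and drains. None of these bins was counted before, and the lemma follows. ■

### B. Embedding the Game

Let $N$ be the number of bins and $J$ the number of jobs. Let $E_1,\ldots,E_K$ be all the sets that a job can have, and let $E_{K+1}$ contain every bin. The numbers $N,J,K$ are polynomial in $\nu$.

Create one lossless, initially empty unit per bin, with $r_i=K+1$ and $S_i=JK+1$. Let $D_{i,c}$ vanish at zero and have slope
$$2k\ \text{ if }i\in E_k,\qquad 2k+1\ \text{ if }i\notin E_k$$
on $[k-1,k]$, for $1\le k\le K+1$. It is convex. For now let $D_{i,d}=C_s=C_d=0$.

The input runs in independent rounds. Each round plays the game once and consists of the following slots.

1. For each job, with set $E_k$, there are two surplus slots. The first has $g=N(k-1)+1$ and the second has $g=N(K+1-k)$. Their prices are integers greater than $2K+2$.
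2. There is one deficit slot.
3. There is one surplus slot with $g=N(K+1)$ and $p=2K+2$.
4. There are $J$ deficit slots. The last of them repeats with probability $1/2$ each time, and otherwise a new round begins.

All deficit slots have $p=0$ and integer $|g|\ge N(K+1)$.

The state of this process is the position in the round, together with $\rho_j$ during Steps 2(b) and 2(c) of the game. Give the states distinct pairs $(g,p)$ of polynomial size, using the freedom in the prices and deficits. The input is then an irreducible aperiodic Markov chain, and it reveals each coin at the same point as the game does. The mean length of a round is $\Lambda=3J+3$. Set
$$l_i=\frac1\Lambda\Big(D_{i,c}(K+1)+\mathbb E\sum_{\text{jobs}}\big[D_{i,c}(k-1)+D_{i,c}(K+1-k)\big]\Big),$$
where $k$ is the index of the job's set.

Let $\mathcal L^*(A)$ be the minimum of $w+\sum_iD_i$ in a slot with input $A$, subject only to (1). Define
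$$\Delta_t=w_t+\sum_iD_i(A_t,u_{i,t})-\mathcal L^*(A_t)\ge0,\qquad f_0=\bar{\mathbb E}\mathcal L^*(A_0)-\sum_il_i.$$
In deficit slots, $\Delta_t=0$. In surplus slots, for any $\lambda$,
$$w+\sum_iD_i=-pg+\lambda g+(p-\lambda)\Big(g-\sum_iu_i\Big)+\sum_i\big(D_{i,c}(u_i)-\lambda u_i\big).\tag{20}$$
We examine the three kinds of surplus slot. Below, $\mathbf 1$ is the all-ones vector.

*First slot of a job.* Take $\lambda=2k$. The function $D_{i,c}(u)-\lambda u$ is minimized on $I_i=[k-1,k]$ if $i\in E_k$, and on $I_i=\{k-1\}$ otherwise. Outside $I_i$ it grows with slope at least one. So the minimizers of (20) are the vectors $(k-1)\mathbf 1+\mathbf x$, where $\mathbf x$ is a probability vector supported on $E_k$, and
$$\Delta_t\ge g_t-\sum_iu_{i,t}+\sum_i{\rm dist}(u_{i,t},I_i).$$
Project each $u_{i,t}$ onto $I_i$ and subtract $k-1$. The resulting vector has total mass within $\Delta_t$ of one. Normalize it, or take a fixed probability vector on $E_k$ if it is zero. This gives a probability vector $\mathbf x_t$ on $E_k$ with
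$$\|\mathbf u_t-(k-1)\mathbf 1-\mathbf x_t\|_1\le2\Delta_t.\tag{21}$$

*Second slot of a job.* Put $k'=K+1-k$ and take $\lambda=2k'+3/2$. Each $D_{i,c}(u)-\lambda u$ is minimized at $k'$ and grows with slope at least $1/2$ on either side. The minimizer of (20) is $k'\mathbf 1$, and
$$\|\mathbf u_t-k'\mathbf 1\|_1\le2\Delta_t.\tag{22}$$

*The slot in part 3 of the round.* Taking $\lambda=p$ shows that the minimizers form the cube $[K,K+1]^N$.

In particular, $\mathcal L^*$ and $f_0$ are computable in polynomial time.

In a yes-case, choose the minimizers that correspond to the strategy of Lemma 4. Each unit gains $JK$ or $JK+1$ during part 1, so its capacity is respected. Let $k_i$ be the set index of the job that unit $i$ received, or zero if it received none. The unit discharges $K+1$ in part 2, charges $K+1-k_i/(K+1)$ in part 3, and empties in part 4. The job added $2k_i$ to its degradation, and the reduced charge in part 3 saves exactly $2k_i$. Its long-run degradation is therefore $l_i$. Since $\Delta_t=0$ throughout, the long-run cost is $f_0$.

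In a no-case, consider any policy that obeys (1) and (2). In each round, the vectors $\mathbf x_t$ form an online strategy for the game. No unit can gain more than $JK+1$ during part 1. By (21) and (22), the total overflow is at most twice the sum of $\Delta_t$ over that part. By Lemma 4, this sum has conditional expectation at least $1/4$ given the history before the round. By Wald's identity, the expected number of rounds that start by time $T-2J$ is at least $(T-2J)/\Lambda$. Hence
$$\frac1T\sum_{t<T}\mathbb E\,\Delta_t\ge\frac1{8\Lambda}\qquad\text{for }T\ge4J.\tag{23}$$

### C. Completion of the Proof

Let $\zeta=1/(100(N+1)\Lambda)$. Round each corner of the cost functions with a convex cubic spline on a short interval, and add a small multiple of $x^2$ to every cost function. With inverse polynomial parameters, this changes each function by at most $\zeta$. The new functions vanish at zero and are increasing, strongly convex, and twice continuously differentiable. Raise each $l_i$ by $\zeta$.

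These are the instances of the theorem. Their Lipschitz constants, integer input values, capacities, $1/l_i$, and $\chi$ are polynomially bounded, so $\Gamma$ and $k_0$ are too.

Keep $\Delta_t$, $\mathcal L^*$, and $f_0$ as defined by the original data. Then (23) is unchanged. In terms of the new costs and budgets,
$$\Delta_t\le w_t-f_0+\sum_i\big(D_i(A_t,u_{i,t})-l_i\big)+\bar{\mathbb E}\mathcal L^*(A_0)-\mathcal L^*(A_t)+(2N+1)\zeta.\tag{24}$$

1\) In a yes-case, the policy above remains feasible, so $f^{\rm opt}\le f_0+\zeta$. In a no-case, (4), (23), and (24) give
$$f^{\rm opt}\ge f_0+\frac1{8\Lambda}-(2N+1)\zeta\ge f_0+\frac1{10\Lambda}.$$
An approximation of $f^{\rm opt}$ within $1/(40\Lambda)$ distinguishes the cases. Polynomially many such approximations therefore count the satisfying assignments.

2\) Suppose that an efficient controller has a rate $\varphi$ with $\log\varphi(T)/\log\log T\to\infty$. Fix a rational $\epsilon>0$, and take $T=2^{\lceil n^\epsilon\rceil}$. Then $\varphi(T)$ grows faster than every polynomial in $n$. In a yes-case, (24) and Lemma 3 give, for large $n$,
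$$\frac1T\sum_{t<T}\mathbb E\,\Delta_t\le2(N+1)\zeta+\frac{(N+1)P(n)}{\varphi(T)}+\frac{{\rm poly}(n)}{\sqrt T}\le\frac1{16\Lambda}.$$
In a no-case, the same quantity is at least $1/(8\Lambda)$ by (23).

The average of $\Delta_t$ can be computed from a simulation of the controller, and it is polynomially bounded. By Hoeffding's inequality, polynomially many independent simulations distinguish the two cases with exponentially small error probability. The total time is $2^{O(n^\epsilon)}$.

After repeated clauses are removed from the original 3-CNF formula, $n$ is bounded by a fixed polynomial in its number of variables. For small enough $\epsilon$, we thus obtain a bounded-error algorithm for 3-SAT whose running time is subexponential in that number. This contradicts the hypothesis. ■
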